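# Admissibility Among All Estimators of Isotonic Regression Estimators of Two Ordered Location/Scale Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Two location or scale parameters of a bivariate distribution, known to satisfy $\theta_1\le\theta_2$, are to be estimated under a weighted sum of squared errors. Under shape conditions on the density, Garg and Misra (2023a) determined which mixed (isotonic regression) estimators are not dominated by another mixed estimator. We remove the shape conditions, and then allow the competitor to be any estimator. In the location model, under mild regularity conditions, the only mixed estimator that can be admissible is the least squares isotonic regression. It is admissible if, and only if, a regression condition holds and an explicit ratio of Laplace transforms is completely monotone. Among i.i.d. unimodal errors, this singles out the uniform distribution. In the scale model, every mixed estimator is inadmissible, and we give explicit improvements.

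**Keywords:** Admissibility; Complete monotonicity; Generalized Bayes estimator; Isotonic regression; Mixed estimator; Order restriction.

## 1. Introduction

Let $Z=(Z_1,Z_2)$ have a known Lebesgue density and finite second moments. We observe $X_i=\theta_i+Z_i$ in the location model, and $X_i=\theta_iZ_i$, with $\theta_i,Z_i>0$, in the scale model. The parameter space $\Theta_0$ is defined by the restriction $\theta_1\le\theta_2$, and the loss is
$$L(\theta,\hat\theta)=p_1(\hat\theta_1-\theta_1)^2+p_2(\hat\theta_2-\theta_2)^2,\qquad \hat\theta\in\mathbb R^2,$$
where $p_1,p_2>0$ are normalized so that $p_1+p_2=1$.

Without the restriction, the best location or scale equivariant estimator is $Y=(Y_1,Y_2)$, with $Y_i=X_i-EZ_i$ or $Y_i=X_i\,EZ_i/EZ_i^2$, respectively. Put $U=Y_2-Y_1$ and $u^{\pm}=\max\{\pm u,0\}$. The *mixed estimators* form the class $\mathcal D=\{\delta_t:t\in\mathbb R\}$, where
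$$\delta_t=(Y_1-tp_2U^-,\;Y_2+tp_1U^-).$$
Thus $\delta_0=Y$, and $\delta_1$ is the weighted least squares isotonic regression of $Y$. In the notation of Garg and Misra (2023a), $\delta_t$ is $\delta^M_\alpha$ with $\alpha=1-tp_2$.

These estimators go back to Katz (1963). Admissibility within such classes was studied by Kumar and Sharma (1988) and Patra and Kumar (2017) for normal models, and by Jin and Pal (1991) and Vijayasree and Singh (1991) for exponential models. Garg and Misra (2023a, Theorems 4.1 and 5.1) found the estimators admissible within $\mathcal D$ for general bivariate models. They assumed a log-concavity condition in the location case and several monotonicity conditions in the scale case. Garg and Misra (2023b) treated symmetric location models under more general losses, and showed that mixed estimators violating the order restriction are dominated.

Admissibility within $\mathcal D$ compares an estimator with a one-parameter family only. For normal errors, it is classical that truncated estimators are inadmissible among all estimators (Sacks (1963); explicit improvements are due to Shao and Strawderman (1996)). Charras and van Eeden (1991) gave sufficient conditions for the inadmissibility of estimators that take boundary values. In the other direction, Farrell (1964) and Tsukuma and Kubokawa (2008) proved admissibility of generalized Bayes estimators for flat priors on restricted spaces. See van Eeden (2006) for a survey. We know of no earlier necessary and sufficient condition on the error distribution for a mixed estimator to be admissible among all estimators.

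To describe our results in the location model, write
$$\epsilon_i=Z_i-EZ_i,\qquad D=\epsilon_2-\epsilon_1,\qquad W=p_1\epsilon_1+p_2\epsilon_2 .$$
The main result, Theorem 4.1, states that under mild regularity conditions $\delta_t$ is admissible among all estimators if, and only if, $t=1$ and the following two conditions hold.

**(C1)** $E[W\mid D]=0$ almost surely.

**(C2)** $D$ is bounded below, and the function
$$\Psi(s)=\frac{E[D^-e^{-sD}]}{E[-De^{-sD}]},\qquad s>0,$$
is completely monotone.

The denominator equals $E[D(1-e^{-sD})]$, so it is positive. The criterion shows that all mixed estimators in the location examples of Garg and Misra (2023a) are inadmissible. It also shows that isotonic regression is admissible in some natural models, although it takes boundary values with positive probability.

Section 2 collects preliminaries. Section 3 settles admissibility within $\mathcal D$ with no shape condition. Sections 4 and 5 treat admissibility among all estimators in the location and scale models, respectively.

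## 2. Some Definitions and Preliminary Results

An estimator *dominates* another if its risk $R(\theta,\cdot)$ is nowhere larger on $\Theta_0$ and is somewhere smaller. "Admissible", without qualification, means not dominated by any estimator. By Jensen's inequality, randomized estimators need not be considered.

**Definition 2.1.** A smooth function $F$ on $(0,\infty)$ is *completely monotone* if $(-1)^nF^{(n)}\ge0$ for all $n\ge0$.

**Definition 2.2.** $\mathcal P$ is the class of nonzero positive Borel measures $\pi$ on $[0,\infty)$ such that $\sup_{x\ge 0}\pi[x,x+1]<\infty$.

We use two standard facts (Widder (1941), Chapters IV and VI).

**P1.** A function is completely monotone if, and only if, it equals $\hat\pi(s)=\int e^{-s\lambda}\pi(d\lambda)<\infty$, $s>0$, for a positive measure $\pi$ on $[0,\infty)$. Sums and products of completely monotone functions are completely monotone.

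**P2.** A signed measure on $\mathbb R$ is zero if its two-sided Laplace transform converges absolutely and vanishes on an open interval.

The next result is due to Shinozaki (1975). We include the short proof.

**Proposition 2.1.** The admissibility of an estimator with finite risk under the loss $(\hat\theta-\theta)^TQ(\hat\theta-\theta)$ does not depend on the positive definite matrix $Q$.

**Proof.** Suppose $\delta+g$ dominates $\delta$ under $Q_1$. Choose $\varepsilon>0$ with $\varepsilon Q_1Q_2^{-1}Q_1\le Q_1$. Under $Q_2$, the risk of $\delta+\varepsilon Q_2^{-1}Q_1g$ minus that of $\delta$ is at most $\varepsilon E_\theta[2g^TQ_1(\delta-\theta)+g^TQ_1g]$. This is $\varepsilon$ times the original risk difference. ∎

## 3. A General Result for Admissibility Within the Class of Mixed Estimators

In this section we assume that $P_\theta(U<0)>0$ when $\theta_1=\theta_2$. This is automatic in the location model. If it fails in the scale model, all members of $\mathcal D$ coincide almost surely for every $\theta\in\Theta_0$.

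Put $\lambda=\theta_2-\theta_1$. For $\theta\in\Theta_0$ with $P_\theta(U<0)>0$, define
$$\tau(\theta)=1+\frac{\lambda E_\theta U^-}{E_\theta(U^-)^2},$$
and let $t^*$ be the supremum of $\tau$. We have $\tau\ge1$, with equality at $\lambda=0$ and strict inequality for small $\lambda>0$. Hence $1<t^*\le\infty$.

**Theorem 3.1.** **(a)** In either model, let $s<t$. Then $\delta_t$ dominates $\delta_s$ if, and only if, $s+t\le2$, and $\delta_s$ dominates $\delta_t$ if, and only if, $s+t\ge2t^*$. Consequently, $\delta_t$ is admissible within $\mathcal D$ if, and only if, $1\le t\le t^*$.

**(b)** In the location model, $t^*<\infty$ implies $E(D^-)^{2t^*}=\infty$.

**Proof.** (a) We have the identity
$$p_1x_1^2+p_2x_2^2=(p_1x_1+p_2x_2)^2+p_1p_2(x_2-x_1)^2. \tag{3.1}$$
The weighted mean of the components of $\delta_t$ does not depend on $t$, and their difference is $U+tU^-$. Therefore
$$R(\theta,\delta_t)-R(\theta,\delta_s)=p_1p_2\,E_\theta(U^-)^2\,(t-s)\,(s+t-2\tau(\theta)),$$
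where the right side is read as zero if $P_\theta(U<0)=0$. The assertions follow because $\min\tau=1<t^*=\sup\tau$.

(b) Let $G(\lambda)=E((D+\lambda)^-)^2$, so that $G'(\lambda)=-2E(D+\lambda)^-$. The bound $\tau\le t^*$ gives $\lambda G'+2(t^*-1)G\ge0$. Hence $\lambda^{2t^*-2}G(\lambda)$ is nondecreasing, and it is positive for small $\lambda>0$. It is also at most $E[(D^-)^{2t^*};D^->\lambda]$, which would tend to zero if the moment were finite. ∎

**Remark 3.1.** Part (a) rests on the same quadratic dependence on $t$ that Garg and Misra (2023a) use, and shows that their shape conditions are unnecessary. Their Theorem 4.1 assumes that the density of $D$ is log-concave on $(-\infty,0)$. Then $D^-$ has all moments, so by (b) the endpoint $\alpha_\infty=1-p_2t^*$ in that theorem always equals $-\infty$.

## 4. Admissibility of Isotonic Regression Estimators of Location Parameters Among All Estimators

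By Theorem 3.1, $\delta_t$ is inadmissible for $t<1$. In the preparations and lemmas below we therefore fix $t\ge1$.

Put $\mu=p_1\theta_1+p_2\theta_2$ and $M=p_1Y_1+p_2Y_2$. The parameter is now $\vartheta=(\mu,\lambda)\in\mathbb R\times[0,\infty)$, the observation is $\xi=(M,U)=\vartheta+(W,D)$, and $\delta_t$ becomes
$$d(\xi)=(M,\;U+tU^-).$$
By (3.1) and Proposition 2.1, we may use the Euclidean loss $|\hat\vartheta-\vartheta|^2$. Since $U^-\le|U-\lambda|$,
$$|d(\xi)-\vartheta|\le(1+t)|\xi-\vartheta|. \tag{4.1}$$

Let $(-a,b)$, with $0<a,b\le\infty$, be the smallest open interval carrying $D$. Let $f$ be the density of $D$, taken to vanish outside this interval. Put $h(z)=E[W\mid D=z]$ and
$$\beta(u,\lambda)=E_\vartheta[d(\xi)-\vartheta\mid U=u]=\big(h(u-\lambda),\;u+tu^--\lambda\big).$$
For $\pi\in\mathcal P$, define
$$m_\pi(u)=\int f(u-\lambda)\,\pi(d\lambda),\qquad B_\pi(u)=\int\beta(u,\lambda)f(u-\lambda)\,\pi(d\lambda).$$
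We have $|\beta(\lambda+z,\lambda)|\le|h(z)|+(1+t)|z|$. By Fubini's theorem, both integrals converge absolutely for almost every $u$ and are locally integrable in $u$.

The equation $B_\pi=0$ says that $d$ is generalized Bayes for the prior $d\mu\,\pi(d\lambda)$. In components, it reads
$$\int h(u-\lambda)f(u-\lambda)\,\pi(d\lambda)=0\quad\text{for a.e. }u, \tag{4.2}$$
$$\int(u+tu^--\lambda)f(u-\lambda)\,\pi(d\lambda)=0\quad\text{for a.e. }u. \tag{4.3}$$

We also need the function
$$k(z)=E[D;D>z]=E[-D;D\le z],$$
familiar from Stein's method as a multiple of the zero-bias density. It is absolutely continuous, with $k'(z)=-zf(z)$. It is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and positive exactly on $(-a,b)$. Also $\int k=ED^2<\infty$. Hence $K_\pi(x)=\int k(x-\lambda)\pi(d\lambda)$ is finite, and
$$K_\pi(x)-K_\pi(0)=\int_0^x\!\!\int(\lambda-u)f(u-\lambda)\,\pi(d\lambda)\,du,\qquad x\ge0. \tag{4.4}$$
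Since $K_\pi>0$ on the support of $\pi$, it follows that, for $\pi\in\mathcal P$,
$$(4.3)\ \Longrightarrow\ K_\pi\text{ is a positive constant on }[0,\infty). \tag{4.5}$$
In particular, a solution of (4.3) is not concentrated at $0$, because $k(x)\to0$ as $x\to\infty$.

Below, $C$ denotes positive constants that depend only on the model and on $t$. The first lemma is a version of Stein's (1955) necessary condition for admissibility.

**Lemma 4.1.** If $d$ is admissible, then for every $\eta>0$ there is a finitely supported $\pi\in\mathcal P$ such that
$$\int_{\{m_\pi>0\}}\frac{|B_\pi|^2}{m_\pi}\,du\le\eta\,\pi\{0\}. \tag{4.6}$$

**Proof.** For measurable $g:\mathbb R\to\mathbb R^2$, the risk of $d+g(U)$ minus that of $d$ is
$$\Delta(\lambda,g)=\int\big(|g(u)|^2+2g(u)\cdot\beta(u,\lambda)\big)f(u-\lambda)\,du\in(-\infty,\infty].$$
This is convex in $g$. It is also lower semicontinuous in $\lambda$. Indeed, the risk of $d$ is continuous by (4.1) and dominated convergence. The risk of any estimator is lower semicontinuous, by Fatou's lemma and the continuity of translations in $L^1$.

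Let $\lambda_0=0,\lambda_1,\lambda_2,\dots$ enumerate the nonnegative rationals. Suppose that for every $n$ there is a bounded $g_n$ with
$$\Delta(0,g_n)\le-\eta,\qquad\Delta(\lambda_j,g_n)\le0\quad(1\le j\le n). \tag{4.7}$$
In the Hilbert space $H_j=L^2(f(u-\lambda_j)du;\mathbb R^2)$, we then have $\|g_n\|\le2\|\beta(\cdot,\lambda_j)\|$ for $n\ge j$. Weak compactness, Mazur's lemma and a diagonal argument give $\tilde g_n\in\operatorname{conv}\{g_n,g_{n+1},\dots\}$ converging in every $H_j$. A subsequence converges almost everywhere for each of these countably many measures. Let $g$ be its limit where the limit exists, and $0$ elsewhere.

Then $\Delta(0,g)\le-\eta$ and $\Delta(\lambda_j,g)\le0$ for all $j$. By lower semicontinuity, $\Delta(\lambda,g)\le0$ for all $\lambda\ge0$. This contradicts admissibility.

Hence (4.7) has no bounded solution for some $n$. The convex set
$$\{x\in\mathbb R^{n+1}:\text{ for some bounded }g,\ x_j\ge\Delta(\lambda_j,g)\text{ for }0\le j\le n\}$$
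therefore omits the point $(-\eta,0,\dots,0)$. The set is closed under increasing coordinates, so a separating hyperplane has nonnegative coefficients, not all zero. Placing these as masses at $\lambda_0,\dots,\lambda_n$ gives $\pi$ with
$$\int\big(|g|^2m_\pi+2g\cdot B_\pi\big)\,du\ge-\eta\,\pi\{0\}\quad\text{for all bounded }g.$$
Take $g=-B_\pi/m_\pi$ on $\{m_\pi>0,\ |B_\pi|\le Nm_\pi\}$ and $g=0$ elsewhere, and let $N\to\infty$. ∎

Passing from such priors to a generalized prior is a classical idea (Sacks (1963), Brown (1971)). Here the density is arbitrary and has only two moments, and the main task is to prevent mass from escaping to infinity.

**Lemma 4.2.** If $d$ is admissible, then (4.2) and (4.3) have a common solution in $\mathcal P$.

**Proof.** *Step 1: a bound on the priors.* Let $0<\eta\le1$ and let $\pi$ be given by Lemma 4.1. By (4.4), (4.6) and the Cauchy–Schwarz inequality,
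$$K_\pi(x)-K_\pi(0)\le e(x):=\Big(\eta\,\pi\{0\}\int_0^xm_\pi\,du\Big)^{1/2},\qquad x\ge0.$$
Fix $\ell\in(0,a)$ and put $q_j=\pi[j\ell,(j+1)\ell)$. For $\lambda\ge(j+1)\ell$ we have $k(j\ell-\lambda)\ge k(-\lambda)$. Discarding these $\lambda$ from $K_\pi(j\ell)-K_\pi(0)$ gives
$$k(-\ell)\,q_j\le\sum_{i=0}^jk(-i\ell)\,q_i+e(j\ell).$$
Choose $J\ge1$ with $\sum_{i\ge J}k(-i\ell)\le k(-\ell)/2$, and put $N_0=\pi[0,J\ell]$. The sum above is at most $k(0)N_0+\frac12k(-\ell)\max_{i\le j}q_i$. Since $e$ is nondecreasing, taking the maximum over indices up to $j$ yields
$$q_j\le C\,(N_0+e(j\ell)).$$

Let $N=\max_jq_j/(1+j)$, which is positive and finite. Since $ED^2<\infty$,
$$\int_0^xm_\pi\,du\le E\,\pi[0,x+|D|]\le CN(1+x)^2 .$$
Thus $q_j\le C\big(N_0+(1+j)\sqrt{\eta N_0N}\big)$. This implies $N\le C(N_0+\sqrt{N_0N})$, and so $N\le CN_0$. In particular $N_0>0$. Inequality (4.6) is unaffected by rescaling $\pi$, so we may arrange that
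$$\pi[0,J\ell]=1,\qquad q_j\le C\big(1+\sqrt\eta\,(1+j)\big),\qquad\int_{\{m_\pi>0\}}\frac{|B_\pi|^2}{m_\pi}\,du\le\eta. \tag{4.8}$$

*Step 2: passage to the limit.* Take measures $\pi_n$ satisfying (4.8) with $\eta=\eta_n\to0$. Along a subsequence they converge vaguely on $[0,\infty)$ to a measure $\pi$. By (4.8), $\pi[0,J\ell]\ge1$ and $\pi$ has uniformly bounded mass on unit intervals. Thus $\pi\in\mathcal P$.

Let $\phi$ be continuous and supported in $[-r,r]$, with $|\phi|\le1$. The function
$$\Phi(\lambda)=E\big[\phi(\lambda+D)\,\big(h(D),\;D+t(\lambda+D)^-\big)\big]$$
is continuous, and $\int\Phi\,d\nu=\int\phi B_\nu\,du$ for every $\nu\in\mathcal P$. By (4.8), $\pi_n[-r-z,r-z]\le C_r(1+|z|)$ for all $n$ and $z$. Hence
$$\sup_n\int_{(x,\infty)}|\Phi|\,d\pi_n\le C_r'\,E\big[(|h(D)|+|D|)(1+|D|);\,D<r-x\big],$$
which tends to $0$ as $x\to\infty$. The same bound holds for $\pi$. It follows that $\int\phi B_{\pi_n}du\to\int\phi B_\pi\,du$. On the other hand,
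$$\Big|\int\phi B_{\pi_n}\,du\Big|^2\le\eta_n\int_{-r}^rm_{\pi_n}\,du\le\eta_nC_rE(1+|D|)\longrightarrow0 .$$
Since $\phi$ is arbitrary, $B_\pi=0$ almost everywhere. ∎

The next two lemmas analyze (4.3) for $t>1$ and for $t=1$.

**Lemma 4.3.** Let $t>1$, and suppose that (4.3) has a solution $\pi\in\mathcal P$. Then:

**(a)** $a=\infty$;

**(b)** $E(D^-)^n=\infty$ for every integer $n\ge t/(t-1)$;

**(c)** $f$ has essential infimum zero on some compact subinterval of $(-\infty,0)$.

**Proof.** At $u=-v$, equation (4.3) becomes
$$\int\big(\lambda-(t-1)v\big)f(-v-\lambda)\,\pi(d\lambda)=0\quad\text{for a.e. }v>0. \tag{4.9}$$

(a) Suppose $a<\infty$, and let $\lambda_*$ be the smallest point of the support of $\pi$. Since $K_\pi(0)>0$, we have $v_*:=a-\lambda_*>0$. The measure $f(-v-\lambda)\pi(d\lambda)$ is carried by $[\lambda_*,a-v]$. So (4.9) gives
$$\lambda_*\le(t-1)v\le a-v$$
for almost every $v>0$ with $m_\pi(-v)>0$. The point $-v_*$ is the left endpoint of the support of $m_\pi$, so such $v$ occur arbitrarily close to $v_*$ from below. The first inequality then gives $\lambda_*<(t-1)v_*$, and the second gives $(t-1)v_*\le\lambda_*$. This is a contradiction.

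(b) Suppose $E(D^-)^n<\infty$, where $(n-1)(t-1)\ge1$. In (4.9), write $\lambda_1$ for $\lambda$ and substitute $v=x+\lambda_2+\dots+\lambda_n$. Integrate over $x\in(0,r)$ and against $\pi(d\lambda_2)\cdots\pi(d\lambda_n)$.

Put $S=\lambda_1+\dots+\lambda_n$. The multiple integral converges absolutely, because $|\lambda_1-(t-1)v|\le t(x+S)$ and
$$\pi^{\otimes n}\{y-r<S<y\}\le C_r(1+y)^{n-1},\qquad y>0.$$
By symmetry in $\lambda_1,\dots,\lambda_n$, we obtain
$$\int_0^r\!\!\int\Big[\big(1-(n-1)(t-1)\big)\lambda_1-(t-1)x\Big]f(-x-S)\,d\pi^{\otimes n}\,dx=0 .$$
The bracket is negative and $r$ is arbitrary. Hence $\int_0^\infty f(-x-S)\,dx=0$ for $\pi^{\otimes n}$-almost every $(\lambda_1,\dots,\lambda_n)$. This contradicts (a).

(c) Since $\pi$ is not concentrated at $0$, it charges some compact interval $[\lambda',\lambda'']\subset(0,\infty)$. Suppose $f$ has positive essential infimum on $[-1-\lambda'',-\lambda']$. Then (4.9) gives $m_\pi(-v)\ge c/v$ for almost every $v\in(0,1)$, with some $c>0$. This contradicts the local integrability of $m_\pi$. ∎

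**Lemma 4.4.** Let $t=1$. Equation (4.3) has a solution $\pi\in\mathcal P$ if, and only if, (C2) holds. The solution is unique up to a constant factor and can be normalized so that $\hat\pi=\Psi$. It then satisfies
$$\pi\{0\}=1,\qquad\pi(0,a)=0,\qquad\pi\{x\}\le1\quad(x\ge0).$$
It satisfies (4.2) if, and only if, (C1) holds.

**Proof.** Let $\pi$ be a solution. Integrating (4.3) over $u<0$ gives $\int\lambda P(D<-\lambda)\,\pi(d\lambda)=0$, so $\pi(0,a)=0$. As $\pi$ is not concentrated at $0$, we must have $a<\infty$. Also $0<K_\pi(0)=k(0)\pi\{0\}$, and we normalize so that $\pi\{0\}=1$.

Now $m_\pi=f$ on $(-\infty,0)$, and (4.3) takes the form
$$\int(\lambda-u)f(u-\lambda)\,\pi(d\lambda)=u^-f(u)\quad\text{for a.e. }u. \tag{4.10}$$
Taking Laplace transforms gives $E[-De^{-sD}]\,\hat\pi(s)=E[D^-e^{-sD}]$ for $s>0$. Thus $\hat\pi=\Psi$, which proves (C2) and uniqueness. The bound on atoms follows from $k(0)\pi\{x\}\le K_\pi(x)=k(0)$.

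Conversely, assume (C2). By P1, $\Psi=\hat\pi$ for a locally finite positive measure $\pi$. By P2, this measure satisfies (4.10). For every $a'\in(0,a)$,
$$\Psi(s)-1=\frac{E[D^+e^{-sD}]}{E[-De^{-sD}]}=O(e^{-a's}),\qquad s\to\infty.$$
This forces $\pi\{0\}=1$ and $\pi(0,a)=0$. Hence $m_\pi=f$ on $(-\infty,0)$, and (4.10) is (4.3).

Only $\lambda\le x+a$ contribute to (4.4), so that identity holds for this $\pi$ and gives $K_\pi=k(0)$ on $[0,\infty)$. Therefore $k(-a/2)\,\pi[x,x+a/2]\le k(0)$ for all $x\ge0$, and $\pi\in\mathcal P$.

Finally, the left side of (4.2) has Laplace transform $E[h(D)e^{-sD}]\,\Psi(s)$. By P2, it vanishes identically if, and only if, $h(D)=0$ almost surely. ∎

We use the following assumptions, the first for necessity and the second for sufficiency.

**Assumption A1.** Either $D^-$ has moments of all orders, or $f$ is bounded away from zero on compact subsets of $(-\infty,0)$.

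**Assumption A2.** $E|Z|^4<\infty$, and $f>0$ almost everywhere on $(-a,b)$.

Assumption A1 holds under the log-concavity hypothesis of Garg and Misra (2023a), and also for every unimodal $f$. Both assumptions hold if $Z$ has a log-concave density.

The next proof uses Blyth's (1951) method, with a logarithmic cutoff of the kind used by James and Stein (1961) and Brown and Hwang (1982).

**Lemma 4.5.** Under A2, if (4.2) and (4.3) have a common solution $\pi\in\mathcal P$, then $d$ is admissible.

**Proof.** Let $\Pi(d\vartheta)=d\mu\,\pi(d\lambda)$ and $Q(d\vartheta,d\xi)=\Pi(d\vartheta)P_\vartheta(d\xi)$. Under $Q$, the observation $\xi=(\xi_1,\xi_2)$ has the $\sigma$-finite marginal $m_\pi(\xi_2)\,d\xi$. Write $E_\xi$ for posterior expectation. The hypothesis says that $E_\xi[\vartheta-d(\xi)]=0$ almost everywhere.

Suppose $d+g(\xi)$ has risk nowhere larger than that of $d$. Then
$$E_\vartheta|g|^2\le2E_\vartheta[g\cdot(\vartheta-d)], \tag{4.11}$$
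and $E_\vartheta|g|^2$ is bounded in $\vartheta$, by (4.1). For $n\ge2$, define
$$\psi(r)=\Big(1-\frac{\log(1+r)}{\log(1+n)}\Big)^+,\qquad\phi(x)=\psi(|x|),\qquad\omega(x)=\frac{\mathbf 1\{|x|\le n\}}{(1+|x|)\log(1+n)} .$$
Put $\rho(\xi)=E_\xi|\vartheta-\xi|$ and $c(\xi)=\psi(|\xi|+\rho(\xi))$. The function $\psi$ is convex and nonincreasing. Jensen's inequality therefore gives $0\le c(\xi)\le E_\xi\phi(\vartheta)$, and the monotonicity of $|\psi'|$ gives
$$|\phi(\vartheta)-c(\xi)|\le\big(\omega(\vartheta)+\omega(\xi)\big)|\vartheta-\xi|+\omega(\xi)\rho(\xi). \tag{4.12}$$

Let $I_n=\int\phi(\vartheta)^2|g(\xi)|^2\,dQ$, which is finite. Since $E_\xi[\vartheta-d]=0$,
$$\big|E_\xi[\phi(\vartheta)^2(\vartheta-d)]\big|^2=\big|E_\xi[(\phi(\vartheta)^2-c^2)(\vartheta-d)]\big|^2\le4E_\xi[\phi(\vartheta)^2]\;E_\xi\big[(\phi(\vartheta)-c)^2|\vartheta-d|^2\big].$$
Integrate (4.11) against $\phi^2\,d\Pi$, and apply this bound and the Cauchy–Schwarz inequality. The result is
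$$I_n\le16\int\big(\phi(\vartheta)-c(\xi)\big)^2|\vartheta-d(\xi)|^2\,dQ .$$
Now use (4.1), (4.12) and $\rho^2E_\xi|\vartheta-\xi|^2\le E_\xi|\vartheta-\xi|^4$ to obtain
$$I_n\le C\int\big(\omega(\vartheta)^2+\omega(\xi)^2\big)|\xi-\vartheta|^4\,dQ\le C\,E|(W,D)|^4\,\sup_x\int\omega(\vartheta+x)^2\,\Pi(d\vartheta)\le\frac{C}{\log(1+n)} .$$
The last step holds because $\Pi$ has uniformly bounded mass on unit squares. As $n\to\infty$ we have $\phi\uparrow1$. Thus $g=0$ almost everywhere on $\{\xi:m_\pi(\xi_2)>0\}$.

It remains to show that $m_\pi>0$ on $(-a,\infty)$, which carries $U$ under every parameter value. Choose $f$ positive throughout $(-a,b)$.

- For $u\ge0$, (4.5) gives $K_\pi(u)>0$. So $\pi\{\lambda:u-\lambda\in(-a,b)\}>0$, and $m_\pi(u)>0$.
- For $u<0$ and $a=\infty$, we have $f(u-\lambda)>0$ for all $\lambda\ge0$.
- For $-a<u<0$ and $a<\infty$, Lemma 4.3(a) gives $t=1$. Lemma 4.4 then gives $m_\pi(u)\ge\pi\{0\}f(u)>0$.

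Hence $g=0$ almost surely under every $P_\vartheta$. ∎

We can now state the main result.

**Theorem 4.1.** Let $t\in\mathbb R$.

**(a)** Under A1, if $\delta_t$ is admissible, then $t=1$.

**(b)** If $\delta_1$ is admissible, then (C1) and (C2) hold. This requires neither A1 nor A2.

**(c)** Under A2, if (C1) and (C2) hold, then $\delta_1$ is admissible.

**(d)** Under A2 alone, $\delta_t$ is admissible if, and only if, $1\le t<4/3$ and (4.2), (4.3) have a common solution in $\mathcal P$.

In particular, under A1 and A2, $\delta_t$ is admissible if, and only if, $t=1$ and (C1), (C2) hold.

**Proof.** Theorem 3.1 excludes $t<1$. Part (a) follows from Lemmas 4.2 and 4.3, part (b) from Lemmas 4.2 and 4.4, and part (c) from Lemmas 4.4 and 4.5. Part (d) follows from Lemmas 4.2 and 4.5, together with Lemma 4.3(b) for $n=4$. ∎

For i.i.d. unimodal errors, the criterion can be solved completely.

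**Theorem 4.2.** Let $Z_1,Z_2$ be i.i.d., with a unimodal density and finite variance. Then $\delta_t$ is admissible if, and only if, $t=1$, $p_1=p_2$, and $Z_1$ is uniformly distributed on an interval.

**Proof.** Let $\varphi$ be the density of $\epsilon_1$. The function $f(z)=\int\varphi(x)\varphi(x+z)\,dx$ is positive on $(-a,a)$. It is lower semicontinuous, since truncating $\varphi$ exhibits it as an increasing limit of continuous functions. So A1 holds.

Suppose $\delta_t$ is admissible. By Theorem 4.1, $t=1$ and (C1), (C2) hold. In particular, the support of $\varphi$ is an interval of finite length $a$.

Let $\Lambda$ be the cumulant generating function of $\epsilon_1$. Condition (C1) gives $E[We^{sD}]=0$, that is,
$$p_1\Lambda'(-s)+p_2\Lambda'(s)=0,\qquad s\in\mathbb R.$$
Differentiating at $0$ gives $p_1=p_2$, and then $\Lambda$ is even. So we may take $\varphi$ symmetric and nonincreasing on $(0,a/2)$. Its limit $c$ at $a/2$ from the left satisfies $c\le1/a$, with equality only for the uniform density.

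For $0\le x\le u<a/2$, the convolution formula gives $f(-a+x)\le u\,\varphi(a/2-u)^2$. Let $\pi$ be the normalized measure of Lemma 4.4. For almost every $u\in(0,a/2)$, equation (4.3) yields
$$uf(u)=\int_{[a,a+u]}(\lambda-u)f(u-\lambda)\,\pi(d\lambda)\le a\,u\,\varphi(a/2-u)^2\,\pi[a,a+u].$$
Divide by $u$ and let $u\downarrow0$. The Cauchy–Schwarz inequality and the lower semicontinuity of $f$ give
$$\frac1a\le\int\varphi^2\le ac^2\,\pi\{a\}\le ac^2 .$$
Thus $c\ge1/a$, and $\varphi$ is uniform.

Conversely, let the errors be uniform and $p_1=p_2$. Then A2 holds. The map $(\epsilon_1,\epsilon_2)\mapsto(-\epsilon_2,-\epsilon_1)$ preserves the distribution, fixes $D$ and changes the sign of $W$. This proves (C1). Finally, $f(z)=(a-|z|)^+/a^2$, so
$$E[D^-e^{-sD}]=a^{-2}\int_0^av(a-v)e^{sv}\,dv=e^{as}E[D^+e^{-sD}].$$
Hence $\Psi(s)=\sum_{j\ge0}e^{-jas}$ is completely monotone, and Theorem 4.1(c) applies. ∎

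**Remark 4.1.** **(a)** The change of coordinates in this section needs only $p_1+p_2=1$. By Proposition 2.1, Theorem 4.1 therefore holds for arbitrary pooling weights in $\delta_t$, under any positive definite quadratic loss, provided $W$ is defined with the pooling weights.

**(b)** The positivity condition in A2 cannot simply be dropped. Let $f(z)$ be proportional to $1/|z|$ on $1<|z|<2$, and let $W$ be standard normal and independent of $D$. Then $\Psi(s)=1/(1-e^{-3s})$, so (C1) and (C2) hold. However, $-1/2<U<0$ forces $\lambda>1/2$. Estimating $\lambda$ by $1/2$ on this event improves on $\delta_1$.

**(c)** We do not know whether the fourth moment in Theorem 4.1(c) can be weakened. Also, the proof of Lemma 4.2 does not provide a dominating estimator in closed form.

### 4.1. Applications

**Example 4.1.1.** Let $Z$ be bivariate normal, or let $Z_1,Z_2$ be independent exponential variables. These are the two location examples of Garg and Misra (2023a). In both, A1 holds and $a=\infty$. Every $\delta_t$ with $t\ge1$ is admissible within $\mathcal D$, but none is admissible among all estimators.

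The same inadmissibility holds for bivariate Student errors with $\nu>2$ degrees of freedom, which are not log-concave. In that case $\tau$ is continuous in $\lambda$ and tends to $\nu/2$ as $\lambda\to\infty$. So the interval $[1,t^*]$ of Theorem 3.1 is bounded.

**Example 4.1.2.** Let $X_1=\theta_1-G_1$ and $X_2=\theta_2+G_2$, where the $G_i$ are independent gamma variables with unit scale and shapes $r_i$. Put $r=r_1+r_2$. We show that $\delta_t$ is admissible if, and only if,
$$t=1,\qquad p_1r_1=p_2r_2,\qquad r\le2 .$$

Here $D=G_1+G_2-r$ and $a=r$, and both A1 and A2 hold. Since $h(D)=(p_2r_2-p_1r_1)D/r$, condition (C1) is $p_1r_1=p_2r_2$.

Let $q(z)=z(z+r)^{r-1}$, and write $\mathcal Lq(s)=\int_0^\infty q(z)e^{-(1+s)z}\,dz$. Since $E[-De^{-sD}]=rse^{rs}(1+s)^{-r-1}$,
$$\Psi(s)-1=\frac{e^{-r}}{\Gamma(r+1)}\,e^{-rs}\Big(1+\frac1s\Big)(1+s)^r\mathcal Lq(s).$$
We have $q'(z)=r(z+1)(z+r)^{r-2}$ and $q''(z)=r(r-1)(z+2)(z+r)^{r-3}$. Integration by parts gives
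$$(1+s)^r\mathcal Lq=(1+s)^{r-1}\mathcal Lq'=(1+s)^{r-2}\big(q'(0)+\mathcal Lq''\big).$$
By P1, the middle expression is completely monotone for $r\le1$, and the last one is completely monotone for $1\le r\le2$. So (C2) holds for $r\le2$.

For $r>2$, the last expression shows that $e^{rs}(\Psi(s)-1)\to\infty$. Under (C2) this function would be nonincreasing, since Lemma 4.4 gives $\pi\{0\}=1$ and $\pi(0,r)=0$. So (C2) fails.

**Example 4.1.3.** For every $t\in(1,4/3)$, there is a model satisfying A2 in which $\delta_t$ is admissible. Thus A1 cannot be omitted from Theorem 4.1(a), and the constant $4/3$ in Theorem 4.1(d) is sharp.

Put $\gamma=t/(t-1)>4$. Let $w$ be the function of period one with $w(v)=v(1-v)$ on $[0,1]$, and let $\mathrm{Be}$ denote the beta function. With a normalizing constant $c$, define
$$f(-v)=c\,w(v)\,\mathrm{Be}(v,\gamma+1)\quad(v>0),\qquad f(u)=\frac1u\sum_{j\ge1}(j-u)f(u-j)\quad(0<u<1),$$
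and $f=0$ elsewhere. This density is bounded, is positive almost everywhere on $(-\infty,1)$, and is $O(|z|^{-\gamma-1})$. So its fourth moment is finite.

Let $\pi$ be counting measure on the nonnegative integers. By construction, $\sum_{j\in\mathbb Z}(u-j)f(u-j)=0$ for noninteger $u$. This gives $ED=0$, and it gives (4.3) for $u>0$. Summing under the beta integral gives
$$\sum_{j\ge0}\mathrm{Be}(v+j,\gamma+1)=\mathrm{Be}(v,\gamma),\qquad\sum_{j\ge0}j\,\mathrm{Be}(v+j,\gamma+1)=\frac v{\gamma-1}\,\mathrm{Be}(v,\gamma).$$
Since $1/(\gamma-1)=t-1$, equation (4.3) also holds for $u<0$. Take $W$ standard normal and independent of $D$, so that (4.2) holds, and apply Lemma 4.5.

## 5. Inadmissibility of Isotonic Regression Estimators of Scale Parameters

In the scale model, write $Y_i=\theta_iV_i$. The definition of $Y_i$ gives $EV_i^2=EV_i$. For $0<s\le1$, define
$$\kappa(s)=E\big[V_1^sV_2^{1-s}(1-V_2)\big],\qquad c(s)=p_1EV_1^2+p_2E\big[V_1^{2s}V_2^{2-2s}\big].$$
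Both are finite by Hölder's inequality.

For unrestricted independent gamma variables, the inadmissibility of $Y$ is due to Berger (1980), and Das Gupta (1986) used corrections proportional to a geometric mean. Under the order restriction, a correction of this kind works for the mixed estimators and for general distributions.

**Theorem 5.1.** In the scale model, every $\delta_t$, $t\in\mathbb R$, is inadmissible. The following improvements are available.

**(a)** Suppose $\kappa(s)\ne0$ for some $s\in(0,1]$. Let $\sigma$ be the sign of $\kappa(s)$, and let $0<\varepsilon<2p_2|\kappa(s)|/c(s)$. For every $t\ge0$, the estimator
$$\delta_t+\varepsilon\big(Y_1,\;\sigma Y_1^sY_2^{1-s}\big)$$
has strictly smaller risk than $\delta_t$ at every $\theta\in\Theta_0$.

**(b)** Suppose $\kappa$ vanishes on $(0,1]$. For every $t\ne0$, the estimator $(Y_1-tp_2U^-,\,Y_2)$ dominates $\delta_t$.

**Proof.** (a) Put $H=Y_1^sY_2^{1-s}$. We have
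$$E_\theta[Y_1(Y_1-\theta_1)]=0,\qquad E_\theta[H(Y_2-\theta_2)]=-\kappa(s)\,\theta_1^s\theta_2^{2-s}.$$
The change in risk is therefore
$$-2\varepsilon p_2|\kappa(s)|\,\theta_1^s\theta_2^{2-s}-2\varepsilon tp_1p_2E_\theta\big[(Y_1-\sigma H)U^-\big]+\varepsilon^2E_\theta\big[p_1Y_1^2+p_2H^2\big].$$
The middle term is nonpositive, because $H\le Y_1$ when $U<0$. The last expectation is at most $c(s)\theta_1^s\theta_2^{2-s}$, because $\theta_1\le\theta_2$. So the change in risk is at most
$$-\varepsilon\big(2p_2|\kappa(s)|-\varepsilon c(s)\big)\,\theta_1^s\theta_2^{2-s}<0. \tag{5.1}$$

(b) Put $T=\log(V_1/V_2)$, so that $\kappa(s)=E[e^{sT}V_2(1-V_2)]$. By P2, $E[V_2(1-V_2)\mid T]=0$. Since $U^-=V_2(\theta_1e^T-\theta_2)^+$, it follows that $E_\theta[(Y_2-\theta_2)U^-]=0$. Replacing the second component of $\delta_t$ by $Y_2$ thus lowers the risk by $t^2p_1^2p_2E_\theta(U^-)^2$.

This gain is positive at $\theta_1=\theta_2$. Indeed, $0=\kappa(1)=E[V_1(V_1-V_2)]$ and $V_1\ne V_2$ almost surely, so $P(V_1>V_2)>0$.

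The remaining cases are $t<0$ in (a) and $t=0$ in (b). If $P(V_1>V_2)>0$, then $\delta_1$ dominates $\delta_t$ by Theorem 3.1. Otherwise we are in case (a), and $\delta_t=\delta_0$ almost surely, so the improvement in (a) applies. ∎

**Remark 5.1.** Let $t\ge1$ and $\varepsilon<p_1$. The second component of $\delta_t$ is at least $p_1\max\{Y_1,Y_2\}$. Hence the improved estimators have positive components whenever $\delta_t$ does.

### 5.1. Applications

**Example 5.1.1.** Let $Z_1,Z_2$ be independent, and put $e_i=(EZ_i)^2/EZ_i^2\in(0,1)$. Then $\kappa(1)=e_1(1-e_2)>0$ and $c(1)=e_1$. By (5.1), for every $t\ge0$ the estimator
$$\delta_t+p_2(1-e_2)\,(Y_1,Y_1)$$
has risk smaller than that of $\delta_t$ by at least $p_2^2e_1(1-e_2)^2\theta_1\theta_2$.

This covers both scale examples of Garg and Misra (2023a). If $Z_2$ is gamma with shape $r$, then $1-e_2=1/(r+1)$. If $Z_2$ has density $rz^{r-1}$ on $(0,1)$, then $1-e_2=1/(r+1)^2$.
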